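\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\osc}{osc}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\QMDL}{\mathrm{QMDL}}
\newcommand{\Fid}{\mathrm{Fid}}

\title{Model selection from classical shadows at the classical rate\\
for bounded-degree quantum Boltzmann machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given $n$ samples and $M$ candidate distributions, one can predict as well as the best
candidate up to an expected Kullback--Leibler loss of $(\log M)/n$, whatever the true
distribution and however large the sample space. Existing information criteria for the
quantum relative entropy are instead justified asymptotically, at a fixed system size.
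We prove the quantum counterpart of the classical guarantee for quantum Boltzmann machines
without hidden units and with bounded locality, degree and couplings, at any fixed nonzero
temperature. The true state is arbitrary, and the data are outcomes of random single-qubit
Pauli measurements. The main result is an entropy inequality: the expected training loss of
such a machine, computed from the classical shadow, can fall below the von Neumann entropy of
the true state by at most a constant times the information taken from the data.
The constant does not depend on the number of qubits. The inequality yields an information
criterion that applies to singular and misspecified models at every sample size, together with
a predictive state whose expected excess relative entropy over the best of $M$ candidates has
the optimal order $(\log M)/n$. It also shows that, for every prior on these states, the
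cumulative risk of the predictor is within a constant factor of the optimum over all
collective measurements. The results are statistical; we do not claim computational efficiency.
\end{abstract}

\section{Introduction}

A state of many qubits can be estimated only through a model. A common choice is the quantum
Boltzmann machine (QBM), the Gibbs state of a parametrized local Hamiltonian \cite{Amin,KW}.
The user must then decide on the interaction graph, the types of coupling, and which couplings
share a parameter. Usually none of the resulting models contains the true state, and the data
are scarce compared with the dimension. A rule for comparing models is most useful if it can be
trusted under these conditions.

Classical statistics offers two kinds of justification for such a rule. Akaike's criterion
\cite{Akaike} and its extension to singular models \cite{Watanabe} correct the asymptotic bias
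of the training loss. The minimum description length (MDL) principle \cite{Rissanen} leads to
inequalities that hold at every sample size \cite{BC,Zhang}. In particular, the progressive
mixture rule \cite{Yang,Catoni} competes with the best of $M$ arbitrary distributions at a cost
of $(\log M)/n$, with no assumption on the true distribution.

In quantum state estimation, classical criteria were first applied to the distribution of the
measurement outcomes \cite{Usami,Ferrie}. Yano and Yamamoto \cite{YY} proposed to judge a model
by the quantum relative entropy. They built a substitute for the log-likelihood from the
classical shadow \cite{HKP}, pointed to QBMs as the models suited to it, and computed its
asymptotic bias for regular models. Yano, Maeda and Yamamoto \cite{YMY} extended the asymptotic
theory to singular models. Both works let $n\to\infty$ with the system fixed.

Finite-sample results concern mainly the fitting of one QBM with free coefficients
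\cite{AAKS,RF,CB,CAN}. The recent volume-independent strong convexity of the log-partition
function \cite{Vol} gives errors of order $N/n$ when the $O(N)$ coefficients of an $N$-qubit
Hamiltonian are fitted. This bound does not improve when there are only a few candidates or a
few shared parameters. Alternatively, one can estimate the loss of every candidate, by classical
shadows or by collective measurements \cite{COPW}, and keep the best. As shown in
Section~\ref{sec:examples}, every rule of that kind can lose an amount of order $N/\sqrt n$,
already for two candidates.

In this paper we show that, for fully visible QBMs with bounded locality, degree and couplings,
the shadow log-likelihood supports the classical MDL guarantees once the complexity penalty is
multiplied by a constant. We obtain a criterion, and a predictive state $\bar\sigma$ that for
$M$ such candidates $\tau_1,\dots,\tau_M$ satisfies
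\begin{equation}\label{eq:intro}
 \E\,D(\rho\|\bar\sigma)\le\min_m D(\rho\|\tau_m)+\frac{\log M}{\gamma n}
 \qquad\text{for every state }\rho .
\end{equation}
Here $\gamma>0$ depends only on the bounds on locality, degree and couplings. Neither high
temperature nor decay of correlations is assumed. To our knowledge, no bound of this order
independent of $N$ was previously known for these models.

The essential point is a normalization property. The classical argument works because a mixture
of likelihoods is again a probability distribution. The exponential of the shadow
log-likelihood is not a probability distribution, and the snapshot from which it is computed
carries noise on every qubit. We prove that a tempered mixture of shadow likelihoods
nevertheless defines an operator of trace at most one, with no error term growing with $N$.
The proof realizes the snapshot by commuting observables on the system and a thermal ancilla,
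and measures two independent samples from the posterior. The disturbance and the noise are both
bounded by the squared distance between the two samples. Replacing the samples by their midpoint
recovers this amount through strong convexity.

Section~\ref{sec:classical} recalls the classical argument. Section~\ref{sec:quantum} states
the entropy inequality, the criterion, and the comparison with collective measurements.
Section~\ref{sec:examples} gives examples that delimit the results, and
Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

\section{Classical information criteria: MDL}\label{sec:classical}

Logarithms are natural, $\KL$ is the Kullback--Leibler divergence, and $I(\cdot\,;\cdot)$ is
the mutual information. We repeatedly use the variational formula
\begin{equation}\label{eq:DV}
 \log\int e^{\phi}\,dw=\max_q\Big\{\int\phi\,dq-\KL(q\|w)\Big\},
\end{equation}
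where $\phi$ is bounded, $w$ and $q$ are probability measures, and the maximum is attained at
$dq\propto e^\phi dw$.

Let $f(x|\theta)$ be probability mass functions. For every prior $w$,
\begin{equation}\label{eq:kraft}
 \sum_x\int f(x|\theta)\,w(d\theta)=1 .
\end{equation}
Together with Eq.~\eqref{eq:DV}, this implies that every estimator $\hat\theta$ obeys
\begin{equation}\label{eq:classical}
 \E[-\log f(X|\hat\theta)]\ge H(X)-I(\hat\theta;X),
\end{equation}
where $H(X)$ is the Shannon entropy. Overfitting is thus limited by the information used.

Equation~\eqref{eq:kraft} also allows each sample to be predicted by the posterior mixture
based on the earlier ones. The losses of these predictions add up to the description length
$-\log\int\prod_\alpha f(x_\alpha|\theta)\,w(d\theta)$, and averaging the predictions gives the
rate $(\log M)/n$. Vovk \cite{Vovk} observed that the argument extends to any loss for which a
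tempered mixture is dominated by a legitimate prediction, a property known as mixability.
No regularity or realizability enters. Our task is therefore to find quantum versions of
Eqs.~\eqref{eq:kraft} and \eqref{eq:classical}.

\section{Quantum information criterion}\label{sec:quantum}

Fix integers $k,\Delta\ge1$ and a number $\beta\ge1$. For a Pauli string $P$ on $N$ qubits, let
$|P|$ be the size of its support. Let $\Theta=\Theta(k,\Delta,\beta)$ be the set of real vectors
$\theta=(\theta_P)_{1\le|P|\le k}$ such that $|\theta_P|\le\beta$ and every qubit lies in the
support of at most $\Delta$ strings with $\theta_P\ne0$. Put
\[
 H_\theta=\sum_P\theta_PP,\qquad \psi(\theta)=\log\Tr e^{-H_\theta},\qquad
 \sigma(\theta)=e^{-H_\theta-\psi(\theta)} .
\]
The inverse temperature is absorbed into $\beta$. Different elements of $\Theta$ may have
different interaction graphs, and no lattice structure is required. We write
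$S(\rho)=-\Tr\rho\log\rho$ and $D(\rho\|\sigma)=\Tr\rho(\log\rho-\log\sigma)$.

Let $V^1,V^2,V^3$ be the Pauli matrices. On each qubit $i$ we choose $a_i\in\{1,2,3\}$ uniformly
and independently, measure $V^{a_i}$, and obtain $b_i=\pm1$. The outcome $x=(a_i,b_i)_{i\le N}$
has the measurement operator and the snapshot
\[
 \Pi_x=\bigotimes_i\frac{1+b_iV^{a_i}}6,\qquad
 \hat\rho_x=\bigotimes_i\frac{1+3b_iV^{a_i}}2 .
\]
If the measured state is $\rho$, then $\E\hat\rho_X=\rho$. For outcomes
$X^n=(X_1,\dots,X_n)$ from $n$ copies, the shadow log-likelihood of Ref.~\cite{YY} is
\[
 \ell_n(\theta)=\sum_{\alpha=1}^n\ell(X_\alpha;\theta),\qquad
 \ell(x;\theta)=\Tr\big(\hat\rho_x\log\sigma(\theta)\big).
\]

\subsection{Entropy inequality for the shadow log-likelihood}

For $t>0$ and a probability measure $w$ on $\Theta$, define
\begin{equation}\label{eq:FG}
 F_w(x)=\frac1t\log\int e^{t\ell(x;\theta)}\,w(d\theta),\qquad
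 G_w=\sum_xF_w(x)\,\Pi_x .
\end{equation}
If $w$ is concentrated at $\theta$, then $G_w=\log\sigma(\theta)$.

\begin{theorem}\label{thm:main}
There is a constant $\eta=\eta(k,\Delta,\beta)\ge\exp(-C(\beta k\Delta)^4)$, with $C$ absolute,
such that the following hold for every $N$.
\begin{enumerate}
\item[(a)] For every probability measure $w$ on $\Theta$ and every $0<t\le\eta$,
\[
 \Tr e^{G_w}\le1 .
\]
\item[(b)] Let $X$ be the outcome of the Pauli measurement on an arbitrary state $\rho$, and let
$\hat\theta$ be any $\Theta$-valued random variable jointly distributed with $X$. Then
\[
 \E[-\ell(X;\hat\theta)]\ge S(\rho)-\frac1\eta\,I(\hat\theta;X).
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. The state $\sigma(\theta)^{\otimes n}$ belongs to the
same class on $nN$ qubits. Hence (b) also gives
$\E[-\ell_n(\hat\theta)]\ge nS(\rho)-I(\hat\theta;X^n)/\eta$ for every training algorithm with
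output in $\Theta$.

\subsection{The criterion and its generalization error}

Consider a finite or countable list of models. Model $m$ is any measurably parametrized family
in $\Theta$ equipped with a prior, and $\pi_m$ denotes the induced probability measure on
$\Theta$. Choose weights $c_m>0$ with $\sum_mc_m=1$, and put $\pi=\sum_mc_m\pi_m$. Let
$\gamma=\eta(k,2\Delta,\beta)/2$. Since $\Theta\subset\Theta(k,2\Delta,\beta)$,
Theorem~\ref{thm:main}(a) applies with $t=\gamma$. We define
\begin{equation}\label{eq:QMDL}
 \QMDL(m)=-\frac1\gamma\log\int e^{\gamma\ell_n(\theta)}\,\pi_m(d\theta)
 +\frac1\gamma\log\frac1{c_m}.
\end{equation}

The criterion can be used in two ways. For \emph{selection}, let $\hat m$ minimize it, and draw
$\hat\theta$ from the distribution proportional to
$e^{\gamma\ell_n(\theta)}\pi_{\hat m}(d\theta)$. For \emph{prediction}, let
$w_j(d\theta)\propto e^{\gamma\ell_j(\theta)}\pi(d\theta)$ be the posterior after $j$ outcomes
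and, with $t=\gamma$ in Eq.~\eqref{eq:FG}, set
\begin{equation}\label{eq:predictor}
 \sigma_j=\frac{e^{G_{w_j}}}{\Tr e^{G_{w_j}}},\qquad
 \bar\sigma=\frac1n\sum_{j=0}^{n-1}\sigma_j .
\end{equation}
We compare both with the best balance of fit and complexity, a version of the index of
resolvability \cite{BC,Zhang}:
\[
 \mathcal R_n(\rho)=\inf_{m,\,q}\Big\{\int D(\rho\|\sigma(\theta))\,q(d\theta)
 +\frac{\KL(q\|\pi_m)+\log(1/c_m)}{\gamma n}\Big\}.
\]

\begin{theorem}\label{thm:oracle}
For all $N,n\ge1$, every list of models in $\Theta$, and every state $\rho$, the following hold.
\begin{enumerate}
\item[(a)] $\displaystyle
 \E\,D(\rho\|\bar\sigma)\le\frac1n\,\E\,\QMDL(\hat m)-S(\rho)\le\mathcal R_n(\rho).$
\item[(b)] With $\Fid(\sigma,\tau)=\|\sqrt\sigma\sqrt\tau\|_1^2$, every $\theta_0\in\Theta$ satisfies
\[
 \E\big[-\log\Fid(\sigma(\theta_0),\sigma(\hat\theta))\big]
 \le\mathcal R_n(\rho)+\frac1\gamma D(\rho\|\sigma(\theta_0)).
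\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:stat}. By (a), the minimized criterion divided by $n$ is, in
expectation, an upper bound on the quantum cross entropy $-\Tr\rho\log\bar\sigma$. The
approximation error enters $\mathcal R_n$ with coefficient one. This matters because the
approximation error of a misspecified model is typically proportional to $N$. If $\rho$ is a
Gibbs state in the class, the last term of (b) can be made zero, even when no listed model
contains $\rho$.

We record three special cases.

\emph{Finitely many candidates.} Taking point masses for $\pi_m$ and $c_m=1/M$ gives
Eq.~\eqref{eq:intro}.

\emph{Parametric models.} Suppose that model $m$ is a map $u\mapsto\theta(u)\in\Theta$ on
$[0,1]^{p_m}$ with the uniform prior, and that
$\|H_{\theta(u)}-H_{\theta(u')}\|\le L_m\|u-u'\|_\infty$. Then $D(\rho\|\sigma(\theta(u)))$ is
$2L_m$-Lipschitz. Taking $q$ to be induced by the uniform distribution on a subcube of side
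$1/(1+nL_m)$ gives
\[
 \E\,D(\rho\|\bar\sigma)\le\inf_{m,u}\Big\{D(\rho\|\sigma(\theta(u)))
 +\frac{p_m\log(1+nL_m)+\log(1/c_m)}{\gamma n}\Big\}+\frac2n .
\]
A lattice model with a few shared couplings has $L_m=O(N)$, so the system size enters only
logarithmically. The Hamiltonian-based models of Ref.~\cite{Verdon} are covered when the energy
function lies in a class $\Theta$ and the circuit consists of a bounded number of layers of
one- and two-qubit gates. No Fisher information matrix is inverted, so the parametrization may
be singular.

\emph{Singular models.} Suppose that
$\pi_m\{\theta:D(\rho\|\sigma(\theta))\le D_m+\epsilon\}\ge c\,\epsilon^\lambda$ for
$0<\epsilon\le1$. Conditioning $\pi_m$ on this set with $\epsilon=1/n$ gives
\[
 \E\,D(\rho\|\bar\sigma)\le D_m+\frac{\lambda\log n+\log(1/(c\,c_m))}{\gamma n}+\frac1n .
\]
The exponent $\lambda$ plays the role of the learning coefficient of singular learning theory
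\cite{Watanabe,YMY}. The procedure does not need to know it.

\subsection{Comparison with collective measurements}

The Pauli measurement is chosen without regard to the model, and Ref.~\cite{YY} identified the
resulting loss as a specifically quantum contribution to the penalty. Theorem~\ref{thm:main}
bounds this loss for every model in $\Theta$ at once.

Suppose now that the true state is $\sigma(\theta)$ with $\theta$ drawn from $\pi$. Let
\[
 \chi_n=S\Big(\int\sigma(\theta)^{\otimes n}\pi(d\theta)\Big)-n\int S(\sigma(\theta))\,\pi(d\theta)
\]
be the Holevo information of $n$ copies. Let $R_j^*$ be the infimum of
$\E\,D(\sigma(\theta)\|\hat\sigma)$ over all collective measurements on $j$ copies and all
estimates $\hat\sigma$ based on them.

\begin{theorem}\label{thm:collective}
For every probability measure $\pi$ on $\Theta$ and all $N,n\ge1$,
\begin{equation}\label{eq:holevo}
 \eta\,\chi_n\le I(\theta;X^n)\le\chi_n ,
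\end{equation}
and the predictors \eqref{eq:predictor} built from $\pi$ satisfy
\begin{equation}\label{eq:cumulative}
 \sum_{j=0}^{n-1}\E\,D(\sigma(\theta)\|\sigma_j)\le\frac{\chi_n}\gamma
 \le\frac1\gamma\sum_{j=0}^{n-1}R_j^* .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:stat}. For general ensembles, even the best measurement can
extract an arbitrarily small fraction of the Holevo information \cite{JRW}.
Equation~\eqref{eq:holevo} excludes this for ensembles in $\Theta$, using one fixed product
measurement.

The same constant controls the log-likelihood criterion of Ref.~\cite{YY}. Its penalty contains
$\Tr(J_QI_C^{-1})$, where $J_Q$ is the Bogoliubov Fisher information and $I_C$ is the Fisher
information of the outcome distribution $p_\theta$. Equations~\eqref{eq:DV} and
\eqref{eq:evalue} give
$\KL(p_\theta\|p_{\theta_0})\ge\eta D(\sigma(\theta)\|\sigma(\theta_0))$. Expanding to second
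order along a smooth $p$-parameter model in $\Theta$ yields $I_C\ge\eta J_Q$. Hence
$\Tr(J_QI_C^{-1})\le p/\eta$ whenever $I_C$ is invertible.

\section{Analytical examples}\label{sec:examples}

In this section $\mathsf X=V^1$ and $\mathsf Z=V^3$.

\emph{The rate is optimal.} Take the $M=2^N$ candidates proportional to
$\exp(n^{-1/2}\sum_i\pm\mathsf Z_i)$, and let the true state be a uniformly random candidate.
These states commute, so no measurement improves on measuring every $\mathsf Z_i$. The Bayes
risk is then a sum over $N$ independent two-point problems. In each of them the two laws of the
$n$ samples have divergence at most $2$, so every test errs with probability bounded away from
zero. The two means differ by $2\tanh n^{-1/2}$, and Pinsker's inequality gives a risk of order
at least $1/n$. The order $(\log M)/n$ in Eq.~\eqref{eq:intro} is therefore necessary even for
collective measurements.

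\emph{Selection alone does not attain it.} Take the two candidates proportional to
$\exp(\pm\sum_i\mathsf Z_i)$. Let $\rho$ be a mixture of $|0\cdots0\rangle$ and
$|1\cdots1\rangle$, the first having weight $\frac12\pm\frac1{4\sqrt n}$. For one of the two
signs, any rule picks the worse candidate with probability bounded away from zero, and this
costs $N/\sqrt n$. This is why Theorem~\ref{thm:oracle}(a) uses a predictive state outside the
list, as the classical theory does.

\emph{Hidden units must be excluded.} On a ring of $2L$ qubits with $L\ge2$, let
$H=-\sum_is_i\mathsf Z_{i-1}\mathsf X_i\mathsf Z_{i+1}$, where $s_2=\pm1$ and all other $s_i=1$.
The terms commute. The only nontrivial product of them acting as the identity on all odd qubits
is the product over all even $i$. The marginals on the even qubits are therefore
\[
 2^{-L}\big(1\pm(\tanh1)^L\mathsf X^{\otimes L}\big).
\]
A Pauli outcome is informative only if every chosen axis is $\mathsf X$, so for a uniform sign
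the mutual information equals $3^{-L}\chi_1$. Thus Eq.~\eqref{eq:holevo}, and with it
Theorem~\ref{thm:main}, has no size-independent extension to marginals of states in $\Theta$.

\emph{The constant must be exponentially small.} The same calculation for
$H=\pm\mathsf Z^{\otimes k}$ shows that $\eta\le3^{-k}$. For one qubit with
$H=u(V^1+V^2+V^3)$, one finds $I_C/J_Q\le\frac12\cosh^{-2}(\sqrt3u)$. Hence
$\eta\le2e^{-2\sqrt3\beta}$ when $\Delta\ge3$.

\section{Conclusion}\label{sec:conclusion}

For fully visible QBMs with bounded locality, degree and couplings, tempered mixtures of shadow
likelihoods are subnormalized, at a tempering constant independent of the system size. This
gives a criterion for the quantum relative entropy with finite-sample guarantees in expectation,
for singular models and arbitrary true states. It also shows that on these models collective
measurements improve the cumulative Bayes risk by at most a constant factor.

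Three issues remain. The first is computation: the criterion needs log-partition functions and
an integral over each model, and the predictive state is the exponential of a
$2^N\times2^N$ matrix. The second is the constant. Our lower bound on $\eta$ is far from the
upper bounds of Section~\ref{sec:examples}, and the criterion is an upper estimate of the loss
rather than an unbiased one. The third is the degree bound. We do not know whether
Theorem~\ref{thm:main} holds for fully connected machines with bounded total interaction
strength at each qubit.

\appendix

\section{Proof of the entropy inequality}\label{app:main}

Put $K=2\cdot3^k$ and $\Lambda=2k\Delta$. Norms of parameter vectors are Euclidean, and norms of
operators are operator norms. We use the following lemma, proved in Appendix~\ref{app:convex}.

\begin{lemma}\label{lem:convex}
There is $\kappa\ge\exp(-C(\beta k\Delta)^4)$, independent of $N$, such that for all
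$\theta,\theta'\in\Theta$,
\[
 \frac{\psi(\theta)+\psi(\theta')}2-\psi\Big(\frac{\theta+\theta'}2\Big)
 \ge\kappa\|\theta-\theta'\|^2 .
\]
\end{lemma}

Set
\[
 \eta=\min\Big\{\frac1{2\beta K\Lambda},\ \frac\kappa{3K^2\Lambda}\Big\}.
\]
We will prove that, for $0<t\le\eta$ and every state $\rho$,
\begin{equation}\label{eq:goal}
 S(\rho)+\E F_w(X)\le0 .
\end{equation}
Part (a) follows because $\log\Tr e^{G_w}=\max_\rho\{S(\rho)+\Tr\rho G_w\}$. Part (b) follows
from Eq.~\eqref{eq:DV} with $t=\eta$, taking $w$ to be the law of $\hat\theta$ and $q$ its
conditional law given $X$. Since $\Theta$ is compact and $\ell$ is continuous in $\theta$, we
may assume that $w$ has finite support.

\subsection{Reduction to commuting observables}

Let $\mathcal Y=\{y\in\{\pm1\}^3:y^1y^2y^3=-1\}$. Given $X$, draw $Y_i\in\mathcal Y$
independently for each qubit, uniformly among the two elements with $y^{a_i}=b_i$. These two
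elements have opposite values in each of the other coordinates, so
$\E[Y_i^a|X]=b_i\delta_{a,a_i}$. For $P=\prod_{i\in\supp P}V_i^{a(i)}$ and any vector $\theta$,
define
\[
 \tilde P(y)=3^{|P|}\prod_{i\in\supp P}y_i^{a(i)},\qquad
 \tilde\ell_\theta(y)=-\sum_P\theta_P\tilde P(y)-\psi(\theta).
\]
Then $\E[\tilde\ell_\theta(Y)|X]=\ell(X;\theta)$. By convexity of the logarithm of a sum of
exponentials,
\begin{equation}\label{eq:jensen}
 \E F_w(X)\le\E\tilde F(Y),\qquad
 \tilde F(y)=\frac1t\log\sum_\theta w_\theta e^{t\tilde\ell_\theta(y)} .
\end{equation}

The single-qubit measurement that produces $Y_i$ has the operators
$\frac14(1+\frac13\sum_ay^aV^a)$. It can be realized by adding an ancilla qubit in the state
$\omega=\frac12(1+\frac13\sum_aV^a)$ and measuring the four Bell projectors
$\frac14(1+\sum_ay^aV^a\otimes V^a)$, $y\in\mathcal Y$. Thus $Y$ is the outcome of a projective
measurement $\{B_y\}$ on
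\[
 \Omega=\rho\otimes\omega^{\otimes N}.
\]
We call a qubit together with its ancilla a site, and identify a function $f(y)$ with the
operator $\sum_yf(y)B_y$. In particular, $\tilde P=3^{|P|}P\otimes P$. The ancilla has full
rank: $\log\omega$ is a multiple of the identity plus an operator $h$ with
$\|h\|=\operatorname{artanh}(1/\sqrt3)<1$.

\subsection{Localization on two posterior samples}

Let $r_\theta(y)\propto w_\theta e^{t\tilde\ell_\theta(y)}$ be the posterior probabilities. For a
pair $u=(\theta,\theta')$ in the support of $w$, put
\[
 R_u=r_\theta r_{\theta'},\qquad \bar\theta_u=\frac{\theta+\theta'}2,\qquad
 \delta_u=\theta-\theta',\qquad d(y)=\sum_uR_u(y)\|\delta_u\|^2 .
\]
We have $\tilde F=\sum_\theta r_\theta\tilde\ell_\theta-\KL(r\|w)/t$ and
$\KL(R\|w\otimes w)=2\KL(r\|w)$. Lemma~\ref{lem:convex} and $t\le1/2$ therefore give, for each
$y$,
\begin{equation}\label{eq:gain}
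 \tilde F\le\sum_uR_u\tilde\ell_{\bar\theta_u}-\KL(R\|w\otimes w)-\kappa d .
\end{equation}

The operators $\phi_u=\sqrt{R_u}$ satisfy $\sum_u\phi_u^2=1$. Let $q_u=\Tr\Omega\phi_u^2$ and
$\Omega_u=\phi_u\Omega\phi_u/q_u$. We claim that
\begin{equation}\label{eq:entropy}
 S(\Omega)-\sum_uq_uS(\Omega_u)\le\E\,\KL(R(Y)\|w\otimes w).
\end{equation}
As in Ref.~\cite{Lindblad}, $\Omega_u$ has the same spectrum as
$\Omega'_u=\Omega^{1/2}\phi_u^2\Omega^{1/2}/q_u$, and $\sum_uq_u\Omega_u'=\Omega$. The left side
thus equals $\sum_uq_uD(\Omega_u'\|\Omega)$. Draw $U$ from $R(Y)$. The preparation map
$y\mapsto\Omega^{1/2}B_y\Omega^{1/2}/\Tr\Omega B_y$ sends the law of $Y$ to $\Omega$, and its
conditional law given $U=u$ to $\Omega'_u$. By data processing the left side is at most
$I(U;Y)$, which is at most the right side.

Nonnegativity of $D(\Omega_u\|\sigma(\bar\theta_u)\otimes\omega^{\otimes N})$ gives
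\[
 S(\Omega_u)\le\Tr\Omega_u\big(H_{\bar\theta_u}+\psi(\bar\theta_u)-\log\omega^{\otimes N}\big).
\]
Insert this and $S(\Omega)=S(\rho)-\Tr\Omega\log\omega^{\otimes N}$ into
Eq.~\eqref{eq:entropy}, and add the expectation of Eq.~\eqref{eq:gain}. The log-partition
functions and the divergences cancel, leaving
\[
 S(\rho)+\E\tilde F\le\sum_{u,P}\bar\theta_{u,P}\Tr\Omega\,\phi_u\Xi_P\phi_u
 +\sum_i\Tr\Omega\Big(h_i-\sum_u\phi_uh_i\phi_u\Big)-\kappa\,\E d ,
\]
where $\Xi_P=P\otimes(1-3^{|P|}P)$ has norm at most $K$. We now apply the identity
$\phi O\phi=\frac12(\phi^2O+O\phi^2)-\frac12[\phi,[\phi,O]]$, familiar from the IMS localization
formula \cite{CFKS}. With $f_P=\sum_uR_u\bar\theta_{u,P}=\sum_\theta r_\theta\theta_P$, it gives
\begin{equation}\label{eq:decomp}
 S(\rho)+\E\tilde F\le\mathcal E_1+\mathcal E_2-\kappa\,\E d,
\end{equation}
where
\begin{align*}
 \mathcal E_1&=\sum_P\operatorname{Re}\Tr\Omega f_P\Xi_P,\\
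 \mathcal E_2&=\frac12\sum_u\Tr\Omega\Big(\sum_i[\phi_u,[\phi_u,h_i]]
 -\sum_P\bar\theta_{u,P}[\phi_u,[\phi_u,\Xi_P]]\Big).
\end{align*}

\subsection{Estimates of the two error terms}

For a set $T$ of sites and a real function $f$, let $\osc_Tf(y)$ be the maximum minus the
minimum of $f$ over the configurations that agree with $y$ outside $T$. Let $f_0$ be the average
of this maximum and minimum. Then $f_0$ acts trivially on $T$, and
$|f-f_0|\le\frac12\osc_Tf$.

An operator $O$ acting on $T$ commutes with $f_0$ and with the Bell projectors outside $T$.
Estimating the norm separately for each outcome outside $T$ gives
\begin{equation}\label{eq:block2}
 \big|\Tr\Omega[f,[f,O]]\big|\le\|O\|\,\E(\osc_Tf)^2 .
\end{equation}
If $T=\supp P$, then $\Tr\Omega f_0\Xi_P=0$. Indeed, the ancillas in $T$ are uncorrelated with
the rest of $\Omega$, and $\Tr\omega V^a=1/3$. The same blockwise estimate then gives
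\begin{equation}\label{eq:block1}
 \big|\Tr\Omega f\,\Xi_P\big|\le\frac K2\,\E\osc_{\supp P}f .
\end{equation}

For a vector $\delta$, put $|\delta|_T=\sum_{P:\supp P\cap T\ne\emptyset}|\delta_P|$. Call a
family $\mathcal T$ of sets of at most $k$ sites, with repetitions allowed, \emph{sparse} if
each site lies in at most $2\Delta$ of its members. If $\delta$ is a difference of two elements
of $\Theta$ and $\mathcal T$ is sparse, then
\begin{equation}\label{eq:count}
 \sum_{T\in\mathcal T}|\delta|_T^2\le\Lambda^2\|\delta\|^2 .
\end{equation}
This follows from the Cauchy--Schwarz inequality, since each $T$ meets at most $\Lambda$ strings
with $\delta_P\neq0$ and each string meets at most $\Lambda$ members of $\mathcal T$.

To bound the oscillations, fix $y$, a set $T$ with $|T|\le k$, and two configurations $y',y''$
that agree with $y$ outside $T$. For $0\le s\le1$, let
\[
 r^s_\theta\propto w_\theta\exp\big(t[(1-s)\tilde\ell_\theta(y')+s\tilde\ell_\theta(y'')]\big),
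 \qquad R^s_u=r^s_\theta r^s_{\theta'} .
\]
The exponent differs from $t\tilde\ell_\theta(y)$ by at most
$tK|\theta|_T\le tK\beta\Lambda/2\le1/4$. Hence $r^s_\theta\le e^{1/2}r_\theta(y)$. Put
$\xi_\theta=\tilde\ell_\theta(y'')-\tilde\ell_\theta(y')$, and let $\bar\xi$ be its mean under
$r^s$. Then
\[
 \frac{dr^s_\theta}{ds}=t\,r_\theta^s(\xi_\theta-\bar\xi),\qquad
 |\xi_\theta-\xi_{\theta'}|\le K|\theta-\theta'|_T .
\]

\medskip\noindent\textbf{Estimate of $\mathcal E_1$:}
The derivative of the posterior mean is a covariance,
\[
 \frac d{ds}\sum_\theta r^s_\theta\theta_P
 =\frac t2\sum_uR^s_u\,\delta_{u,P}(\xi_\theta-\xi_{\theta'}).
\]
Therefore $\osc_Tf_P(y)\le\frac32tK\sum_uR_u(y)|\delta_{u,P}|\,|\delta_u|_T$. For fixed $u$, the
supports of the strings with $\delta_{u,P}\ne0$ form a sparse family. By Eq.~\eqref{eq:count},
$\sum_P|\delta_{u,P}|\,|\delta_u|_{\supp P}\le\Lambda\|\delta_u\|^2$. Equation~\eqref{eq:block1}
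now gives
\begin{equation}\label{eq:E1}
 |\mathcal E_1|\le\tfrac34\,tK^2\Lambda\,\E d .
\end{equation}

\medskip\noindent\textbf{Estimate of $\mathcal E_2$:}
We have
\[
 \frac d{ds}\sqrt{R^s_u}=\frac t2\sqrt{R^s_u}\,(\xi_\theta+\xi_{\theta'}-2\bar\xi),\qquad
 (\xi_\theta-\bar\xi)^2\le\sum_{\theta''}r^s_{\theta''}(\xi_\theta-\xi_{\theta''})^2 .
\]
Since $e^{3/2}/2<3$, it follows that
\[
 (\osc_T\phi_u(y))^2\le3t^2K^2R_u(y)\sum_{\theta''}r_{\theta''}(y)
 \big(|\theta-\theta''|_T^2+|\theta'-\theta''|_T^2\big).
\]
By Eq.~\eqref{eq:count}, any sparse families $\mathcal T_u$, which may depend on $u$, satisfy
\[
 \sum_u\sum_{T\in\mathcal T_u}(\osc_T\phi_u(y))^2\le6t^2K^2\Lambda^2d(y).
\]
We apply this to the family of single sites and to the supports of the strings with
$\bar\theta_{u,P}\ne0$. With Eq.~\eqref{eq:block2} we obtain
\begin{equation}\label{eq:E2}
 |\mathcal E_2|\le3(1+\beta K)\,t^2K^2\Lambda^2\,\E d\le\tfrac74\,tK^2\Lambda\,\E d,
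\end{equation}
where the last step uses $\beta K\ge6$ and $t\beta K\Lambda\le1/2$.

\medskip
Equations~\eqref{eq:E1} and \eqref{eq:E2} give
$\mathcal E_1+\mathcal E_2\le3tK^2\Lambda\,\E d\le\kappa\,\E d$. Together with
Eqs.~\eqref{eq:jensen} and \eqref{eq:decomp}, this proves Eq.~\eqref{eq:goal} and
Theorem~\ref{thm:main}. \qed

\section{Strong convexity of the log-partition function}\label{app:convex}

Strong convexity with a volume-dependent constant was proved in Ref.~\cite{AAKS}, and a
volume-independent bound is the subject of Ref.~\cite{Vol}. We claim no novelty for
Lemma~\ref{lem:convex}, and include a proof in the form needed here, for arbitrary
bounded-degree interactions. The use of single-qubit commutators, filtered time evolution and
the Kubo--Martin--Schwinger inner product follows Ref.~\cite{CAN}. Below, $v=6\beta\Lambda$, and
$C$ denotes absolute constants.

Let $\mathcal F$ be the set of strings on which $\theta$ or $\theta'$ is nonzero. Each qubit
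lies in at most $2\Delta$ of them. Let $H$ be any Hamiltonian on the segment from $H_\theta$ to
$H_{\theta'}$. Denote its energies by $E_l$, its Gibbs state by $\sigma$, and the eigenvalues of
$\sigma$ by $p_l$. Put
\[
 A=H_\theta-H_{\theta'},\qquad A_0=A-\Tr\sigma A,\qquad
 \langle O,O'\rangle=\Tr(\sigma^{1/2}O^\dagger\sigma^{1/2}O').
\]
Note that $|\langle O,O'\rangle|\le\|O\|\|O'\|$. The second derivative of $\psi$ along the
segment is
\[
 \sum_{l,m}|(A_0)_{ml}|^2\frac{p_l-p_m}{\log p_l-\log p_m}\ge\langle A_0,A_0\rangle,
\]
since the logarithmic mean dominates the geometric mean. The midpoint gap is at least one eighth
of the smallest second derivative. It is thus enough to show that
$\langle A_0,A_0\rangle\ge e^{-Cv^4}\|\theta-\theta'\|^2$.

Let $V_\mu$ run over the $3N$ single-qubit Pauli operators, and define
\[
 O(z)=e^{iHz}Oe^{-iHz},\qquad |O|_\partial^2=\sum_\mu\|[V_\mu,O]\|^2,\qquad A_\mu=[V_\mu,A].
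\]
The operator norm dominates the normalized Hilbert--Schmidt norm, and each string anticommutes
with at least two of the $V_\mu$. Hence $|A|_\partial^2\ge8\|\theta-\theta'\|^2$.

\medskip\noindent\textbf{Time evolution:}
The derivative of $V_\mu(z)$ is a sum over the at most $2\Delta$ strings $P\in\mathcal F$ acting
on the qubit of $\mu$. Each term is a coefficient of modulus at most $2\beta$ times a product of
operators $V_\nu(z)$ belonging to distinct qubits of $P$. Thus $a(s)=\max_\mu\|V_\mu(\pm is)\|$
satisfies $a(s)\le1+4\beta\Delta\int_0^sa^k$. As long as $a^k\le2$, this gives
$a(s)^k\le e^{4\beta\Lambda s}$, which is less than $2$ for $s\le1/v$. By continuity, and
because real time evolution preserves norms, $\|V_\mu(z)\|^k\le2$ on the strip
$|\operatorname{Im}z|\le1/v$.

Let $\Gamma_{\mu\nu}$ be $2\beta$ times the number of strings in $\mathcal F$ acting on the
qubits of both $\mu$ and $\nu$. This matrix is symmetric and nonnegative with row sums at most
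$v$, so $\|\Gamma\|\le v$. Fix $O$ and put $c_\mu(z)=\|[V_\mu(z),O]\|$. On the strip, the
Leibniz rule bounds the norm of the derivative of $[V_\mu(z),O]$ by $2(\Gamma c(z))_\mu$.
Gronwall's inequality gives a bound of Lieb--Robinson type,
\begin{equation}\label{eq:LR}
 c(z)\le e^{2|z|\Gamma}c(0)\ \text{ entrywise},\qquad \|c(z)\|_2\le e^{2v|z|}|O|_\partial .
\end{equation}

\medskip\noindent\textbf{Local operators:}
We claim that every $O$ acting on a set $T$ of at most $\Lambda$ qubits satisfies
\begin{equation}\label{eq:faithful}
 \langle O,O\rangle\ge c_0\|O\|^2,\qquad c_0=e^{-Cv^3}.
\end{equation}
Take $\|O\|=1$, so that $O^\dagger O\ge|\varphi\rangle\langle\varphi|\otimes1$ for a unit vector
$\varphi$ on $T$. The terms of $H$ that meet $T$ have total norm at most $v^2$. Let $Z'$ be the
partition function of the remaining terms on the complement of $T$. Then
$\Tr e^{-H}\le2^\Lambda e^{v^2}Z'$. Jensen's inequality, applied to $\varphi$ tensored with each
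eigenvector of the remaining terms, gives
$\Tr e^{-H}(|\varphi\rangle\langle\varphi|\otimes1)\ge e^{-v^2}Z'$. Hence
\[
 \varrho:=\Tr\sigma O^\dagger O\ge2^{-\Lambda}e^{-2v^2}.
\]
Expanding $O$ into at most $4^\Lambda$ Pauli strings shows that $\|O(-i/v)\|\le8^\Lambda$. Under
the probability weights $p_l|O_{ml}|^2/\varrho$, the mean of $e^{(E_m-E_l)/v}$ is therefore at
most $8^\Lambda/\varrho$. The mean of $e^{-(E_m-E_l)/2}$ is $\langle O,O\rangle/\varrho$.
Convexity of $x\mapsto x^{-v/2}$ gives
$\langle O,O\rangle\ge\varrho(\varrho/8^\Lambda)^{v/2}$, which proves the claim.

\medskip\noindent\textbf{Filtering:}
For $\zeta>0$, let $g(z)=e^{-z^2}\sin(\zeta z)/(\pi z)$ and
$W_\mu=\int_{\mathbb R}g(s)V_\mu(s)\,ds$. Splitting the sine and moving the contours gives, by
the residue theorem,
\[
 W_\mu-V_\mu=\frac1{2\pi i}\sum_\pm\pm\int_{\operatorname{Im}z=\pm1/v}
 e^{\pm i\zeta z-z^2}V_\mu(z)\,\frac{dz}z .
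\]
By Eq.~\eqref{eq:LR} and Minkowski's inequality,
\begin{equation}\label{eq:filter}
 \Big(\sum_\mu\|[W_\mu-V_\mu,O]\|^2\Big)^{1/2}\le e^{-\zeta/v+Cv^2}|O|_\partial
 \le\frac{c_0}2|O|_\partial ,
\end{equation}
once $\zeta$ is a sufficiently large absolute multiple of $v^4$. Fix this $\zeta$, and put
\[
 W_\mu^\pm=W_\mu(\pm i/2)=\int g(s\mp i/2)V_\mu(s)\,ds,\qquad
 g_*=\max_{b\in\{0,\pm1/2\}}\int|g(s+ib)|\,e^{2v|s|}\,ds .
\]
Since $|g(s+ib)|\le\zeta e^{\zeta/2}e^{-s^2}$ for these $b$, we have $g_*\le e^{Cv^4}$.

\medskip\noindent\textbf{A test operator:}
Let $B=\sum_\mu(W_\mu^-A_\mu-A_\mu W_\mu^+)$. The relations
$W_\mu^+\sigma^{1/2}=\sigma^{1/2}W_\mu$ and $(W^+_\mu)^\dagger=W_\mu^-$ imply
\begin{equation}\label{eq:parts}
 \langle B,O\rangle=\sum_\mu\langle A_\mu,[W_\mu,O]\rangle\qquad\text{for all }O .
\end{equation}
Each $A_\mu$ acts on at most $\Lambda$ qubits. Taking $O=A_0$ and using
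Eqs.~\eqref{eq:faithful} and \eqref{eq:filter}, we get
$|\langle B,A_0\rangle|\ge\frac12c_0|A|_\partial^2$. Taking $O=B$ and using Eq.~\eqref{eq:LR},
we get $\langle B,B\rangle\le g_*|A|_\partial|B|_\partial$.

It remains to bound $|B|_\partial$. By the Leibniz rule,
\[
 \|[V_\mu,B]\|\le\sum_{\nu,\pm}\|[V_\mu,W_\nu^\pm]\|\,\|A_\nu\|+2g_*\sum_\nu\|[V_\mu,A_\nu]\| .
\]
The matrix $(\|[V_\mu,V_\nu]\|)$ has norm $4$. By the entrywise bound in Eq.~\eqref{eq:LR}, each
matrix $(\|[V_\mu,W^\pm_\nu]\|)$ has norm at most $4g_*$. Also,
$\|[V_\mu,A_\nu]\|\le2\|A_\nu\|$, and this commutator vanishes unless $\Gamma_{\mu\nu}\ne0$.
Each row and column of $\Gamma$ has at most $3\Lambda$ nonzero entries. Hence
$|B|_\partial\le(8+12\Lambda)g_*|A|_\partial\le16\Lambda g_*|A|_\partial$. For
$\theta\ne\theta'$, the Cauchy--Schwarz inequality now gives
\[
 \langle A_0,A_0\rangle\ge\frac{|\langle B,A_0\rangle|^2}{\langle B,B\rangle}
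 \ge\frac{c_0^2\,|A|_\partial^2}{64\Lambda g_*^2}\ge e^{-Cv^4}\|\theta-\theta'\|^2 .
\]
This proves Lemma~\ref{lem:convex}. \qed

\section{Proofs of the risk bounds}\label{app:stat}

Given Theorem~\ref{thm:main}, the proof of Theorem~\ref{thm:oracle} adapts the classical
arguments of Refs.~\cite{Vovk,Yang,Catoni} for part (a) and of Refs.~\cite{BC,Zhang} for
part (b).

\subsection{Proof of Theorem \ref{thm:oracle}}

(a) Theorem~\ref{thm:main}(a) gives $\log\sigma_j\ge G_{w_j}$, so
\[
 \Tr\rho\log\sigma_j\ge\E[F_{w_j}(X_{j+1})\,|\,X_1,\dots,X_j].
\]
By the definition of $w_j$,
\[
 \gamma F_{w_j}(X_{j+1})=\log\int e^{\gamma\ell_{j+1}}d\pi-\log\int e^{\gamma\ell_j}d\pi .
\]
Summing over $j$ and using $\pi\ge c_{\hat m}\pi_{\hat m}$, we obtain
\begin{equation}\label{eq:telescope}
 nS(\rho)+\sum_{j=0}^{n-1}\E\,D(\rho\|\sigma_j)
 \le-\frac1\gamma\,\E\log\int e^{\gamma\ell_n}d\pi\le\E\,\QMDL(\hat m).
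\end{equation}
Convexity of $D$ gives the first inequality of (a). For the second, Eq.~\eqref{eq:DV} shows
that, for any fixed $m$ and $q$,
\[
 \QMDL(\hat m)\le-\int\ell_n\,dq+\frac{\KL(q\|\pi_m)+\log(1/c_m)}\gamma .
\]
Take expectations and use $-\E\ell_n(\theta)=nS(\rho)+nD(\rho\|\sigma(\theta))$.

(b) Apply Eq.~\eqref{eq:goal} with $t=\eta$ to the state $\sigma(\theta_0)$, with $w$ giving
mass $1-\epsilon$ to $\theta_0$ and mass $\epsilon$ to $\theta$. Since
$\E\ell(X;\theta_0)=-S(\sigma(\theta_0))$, the result is
$\E\log(1-\epsilon+\epsilon e^{\eta[\ell(X;\theta)-\ell(X;\theta_0)]})\le0$. Differentiating at
$\epsilon=0$ gives
\begin{equation}\label{eq:evalue}
 \E_{\sigma(\theta_0)}\,e^{\eta[\ell(X;\theta)-\ell(X;\theta_0)]}\le1
 \qquad(\theta,\theta_0\in\Theta).
\end{equation}
We use this in the class $\Theta(k,2\Delta,\beta)$, whose constant is $2\gamma$, with the
midpoint $\bar\theta=(\theta+\theta_0)/2$ in place of $\theta$. Put
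$f(\theta)=-\log\Fid(\sigma(\theta_0),\sigma(\theta))$. By the Golden--Thompson inequality,
\[
 2\ell(x;\bar\theta)-\ell(x;\theta)-\ell(x;\theta_0)
 =-2\log\Tr e^{[\log\sigma(\theta)+\log\sigma(\theta_0)]/2}\ge f(\theta).
\]
By independence of the outcomes, the random variable
\[
 \mathcal U=\int e^{\gamma[\ell_n(\theta)-\ell_n(\theta_0)+nf(\theta)]}\,\pi(d\theta)
\]
has mean at most one when the data come from $\sigma(\theta_0)$. When they come from $\rho$,
Eq.~\eqref{eq:DV} and data processing give $\E\log\mathcal U\le nD(\rho\|\sigma(\theta_0))$.
On the other hand, $\pi\ge c_{\hat m}\pi_{\hat m}$ and Jensen's inequality give
\[
 \frac1\gamma\log\mathcal U\ge n\,\E[f(\hat\theta)\,|\,X^n]-\QMDL(\hat m)-\ell_n(\theta_0).
\]
Take expectations, use $-\E\ell_n(\theta_0)\ge nS(\rho)$, and apply the second inequality of
(a). \qed

\subsection{Proof of Theorem \ref{thm:collective}}

The marginal law of $X^n$ is that of the Pauli measurement on the $nN$-qubit state
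$\rho_n=\int\sigma(\theta)^{\otimes n}\pi(d\theta)$. Apply Theorem~\ref{thm:main}(b) to $\rho_n$,
taking for $\hat\theta$ the parameter of $\sigma(\theta)^{\otimes n}$. Since
$\E[-\ell_n(\theta)]=n\E S(\sigma(\theta))$, this gives $\chi_n\le I(\theta;X^n)/\eta$. The
other inequality in Eq.~\eqref{eq:holevo} is Holevo's bound.

Next, average the first inequality of Eq.~\eqref{eq:telescope} over $\rho=\sigma(\theta)$, and
apply Eq.~\eqref{eq:DV} with $q$ the conditional law of $\theta$ given $X^n$. This yields
\[
 \sum_{j=0}^{n-1}\E\,D(\sigma(\theta)\|\sigma_j)\le\frac{I(\theta;X^n)}\gamma\le\frac{\chi_n}\gamma .
\]

Finally, let $Q_1,\dots,Q_{j+1}$ be the copies in $\rho_{j+1}$. Let $Z$ be the outcome of any
measurement on the first $j$ of them, and let $\hat\sigma$ be a function of $Z$. Nonnegativity
of the relative entropy and data processing for the conditional entropy give
\[
 \E[-\Tr\sigma(\theta)\log\hat\sigma]\ge S(Q_{j+1}|Z)\ge S(Q_{j+1}|Q_1\cdots Q_j)
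 =S(\rho_{j+1})-S(\rho_j).
\]
Hence $R_j^*\ge\chi_{j+1}-\chi_j$, with $\chi_0=0$. Summing over $j$ proves
Eq.~\eqref{eq:cumulative}. \qed

\end{document}
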